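# A Short Proof of Complexity Separation for Strongly Convex-Strongly Concave Composite Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the complexity separation theorem for $\min_x\max_y\, p(x)+R(x,y)-q(y)$. Here $p$ and $q$ are convex with smoothness constants $L_p$ and $L_q$, and the $L_R$-smooth coupling $R$ has strong convexity and concavity constants $\mu_x$ and $\mu_y$. Earlier arguments nest several methods and control the accuracy of the inner solutions. We instead keep an affine model of each of the three gradients and refresh each model on its own clock. The three models satisfy the same energy inequality, and the right-hand sides add up to zero. This yields $\mathcal O(\sqrt{L_p/\mu_x}\log\frac1\varepsilon)$ calls of $\nabla p$, $\mathcal O(\sqrt{L_q/\mu_y}\log\frac1\varepsilon)$ calls of $\nabla q$ and $\mathcal O(\frac{L_R}{\sqrt{\mu_x\mu_y}}\log\frac1\varepsilon)$ calls of $\nabla R$. The method is deterministic and has one loop. Its analysis invokes no other convergence theorem.

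## 1 Introduction

The subject of this paper is the saddle-point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ p(x)+R(x,y)-q(y),\tag{1}$$

whose three smooth terms are accessed through separate gradient oracles. The oracles can differ greatly in cost. In distributed optimization, for example, one may represent communication and another local computation. It is therefore useful to bound the calls to each separately.

### 1.1 The Complexity Separation Theorem

Put

$$\kappa_p=\frac{L_p}{\mu_x},\qquad \kappa_q=\frac{L_q}{\mu_y},\qquad \kappa_R=\frac{L_R}{\sqrt{\mu_x\mu_y}},\qquad \mu=\min\{\mu_x,\mu_y\}.$$

Our starting point is the main complexity result of Anonymous (n.d., Theorem 3), which we call the *source paper*. The result also appears in Borodich et al. (2023). Under the assumptions of Section 2, it provides an $\varepsilon$-accurate solution of (1) at the cost of

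$$\mathcal O\Big(\max\{1,\sqrt{\kappa_p},\sqrt{\kappa_q}\}\log\frac1\varepsilon\Big)\quad\text{calls of }\nabla p\text{ and }\nabla q,\tag{2}$$

$$\mathcal O\Big(\max\{\sqrt{\kappa_p},\sqrt{\kappa_q},\kappa_R\}\log\frac{L_R}{\mu}\log\frac1\varepsilon\Big)\quad\text{calls of }\nabla R.\tag{3}$$

There, as here, the notation $\log\frac1\varepsilon$ suppresses a factor inside the logarithm that depends on the initial point and the problem constants.

### 1.2 Why Another Proof

The source paper analyzes an inexact accelerated outer loop, converts its stopping criterion into a distance bound, and rescales the subproblems. It then invokes the convergence theorem of FOAM (Kovalev & Gasnikov, 2022), which is itself a two-loop method. The dependence on $\sqrt{\mu_x\mu_y}$ comes from that citation. In addition, the last step of the count omits a term (Section 4.1).

Podlipnova et al. (2026) recently proved a finer theorem that implies (2) and (3). Their method uses inner solves to relative accuracy, a recursion with a balancing rule, and restarts. We show that (2) and (3) need none of these devices.

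### 1.3 Main Contributions

- We prove (2) and (3) for the same problem class, oracles and accuracy criterion, using a new single-loop algorithm. The proof consists of three short lemmas and a telescoping sum. It includes the derivation of the rate $\kappa_R$.
- The same proof removes $\sqrt{\kappa_p}$, $\sqrt{\kappa_q}$ and the factor $\log(L_R/\mu)$ from (3), and separates $p$ from $q$ in (2). These sharper orders already follow from Podlipnova et al. (2026). Our contribution is the simpler argument.

| Reference | $\nabla p$; $\nabla q$ | $\nabla R$ | Ingredients |
|---|---|---|---|
| Source paper (as stated) | $\sqrt{\kappa_p}+\sqrt{\kappa_q}$ each | $(\sqrt{\kappa_p}+\sqrt{\kappa_q}+\kappa_R)\log\frac{L_R}{\mu}$ | outer loop, stopping test, FOAM |
| Kovalev & Borodich (2024), restarted | $\sqrt{\kappa_p}$; $\sqrt{\kappa_q}$ | $L_R/\mu$ | recursive sliding |
| Podlipnova et al. (2026) | $\sqrt{\kappa_p}$; $\sqrt{\kappa_q}$ | $\kappa_R$ | recursion, stopping tests, restarts |
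| **This paper** | $\sqrt{\kappa_p}$; $\sqrt{\kappa_q}$ | $\kappa_R$ | one loop of explicit steps |

Table 1: Oracle calls for problem (1), without absolute constants and the factor $\log\frac1\varepsilon$.

## 2 Notation and Assumptions

Norms are Euclidean and logarithms are natural. We write $z=(x,y)$, and denote the two blocks of any other point $m\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ by $m_x$ and $m_y$. A function is *$L$-smooth* if it has an $L$-Lipschitz gradient. The assumptions are those of the source paper.

**Assumption 1.** *The function $p$ is convex and $L_p$-smooth.*

**Assumption 2.** *The function $q$ is convex and $L_q$-smooth.*

**Assumption 3.** *The function $R$ is $L_R$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $0<\mu_x\le L_p$ and $0<\mu_y\le L_q$.*

The last two upper bounds can always be arranged by increasing $L_p$ and $L_q$, so $p=0$ and $q=0$ are allowed. Assumption 3 forces $\mu_x,\mu_y\le L_R$. Problem (1) has a unique saddle point $(x^*,y^*)$.

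**Definition 1.** *A pair $(x,y)$ is $\varepsilon$-accurate if $\|x-x^*\|^2+\|y-y^*\|^2\le\varepsilon$.*

## 3 Optimal Algorithm

### 3.1 Idea

**Scaling.** Negating the objective exchanges the players, so we may assume $\mu_x\ge\mu_y$. Then

$$w:=\sqrt{\mu_x/\mu_y}\quad\text{satisfies}\quad 1\le w\le\kappa_R.$$

Define

$$f(x)=p\Big(\frac{x}{\sqrt{\mu_x}}\Big),\qquad g(y)=q\Big(\frac{y}{\sqrt{\mu_y}}\Big),\qquad S(x,y)=R\Big(\frac{x}{\sqrt{\mu_x}},\frac{y}{\sqrt{\mu_y}}\Big)-\frac{\|x\|^2}2+\frac{\|y\|^2}2.$$

The functions $f$ and $g$ are convex, with smoothness constants $\kappa_p$ and $\kappa_q$, and $S$ is convex-concave. Let $B=(\nabla_xS,-\nabla_yS)$. The scaled saddle point $z^*=(\sqrt{\mu_x}\,x^*,\sqrt{\mu_y}\,y^*)$ solves

$$z+\big(\nabla f(x),\nabla g(y)\big)+B(z)=0.\tag{4}$$

We replace $\nabla f$, $\nabla g$ and $B$ in (4) by affine *models* $A_p$, $A_q$ and $A_R$. Each model stores two points and has a rule for *refreshing* them at a given point. The models have parameters

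$$s_p=\sqrt{\kappa_p},\qquad s_q=\sqrt{\kappa_q},\qquad s_R=8\kappa_R.$$

**The models of $p$ and $q$.** The model of $p$ stores $u,a\in\mathbb R^{d_x}$. With $s=s_p$, the model and its refresh at $x$ are

$$A_p(x)=\nabla f\Big(\frac{su+a}{s+1}\Big)+s(x-a),\qquad u^+=\frac{su+x}{s+1},\qquad a^+=x.\tag{5}$$

The model $A_q$ is defined in the same way from $g$, $s_q$ and its own pair of points.

**The model of $R$.** After scaling, the curvature of the coupling can reach $L_R/\mu_x$ in $x$ and $L_R/\mu_y$ in $y$. To balance the two, we shorten the motion in $y$ by the factor $w$ and extrapolate the $x$-gradient by the same factor. For a reference point $m$ and $z=(x,y)$, let

$$m^+=\Big(x,\ m_y+\frac{y-m_y}{w}\Big),\qquad B_m(z)=\big(w\nabla_xS(m^+)-(w-1)\nabla_xS(m),\ -\nabla_yS(m^+)\big).\tag{6}$$

Then

$$B_m\ \text{is }2\kappa_R\text{-Lipschitz}.\tag{7}$$

Indeed, up to an additive constant and the sign of its second block, $B_m$ is the gradient of $z\mapsto wS(m^+)$. Since $w\sqrt{\mu_y}=\sqrt{\mu_x}$, this function equals

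$$wR\big(z/\sqrt{\mu_x}+\text{const}\big)-\frac w2\|x\|^2+\frac1{2w}\|y\|^2+\text{an affine function}.$$

The first term has smoothness constant $wL_R/\mu_x=\kappa_R$, and the rest has smoothness constant $w\le\kappa_R$.

The model of $R$ stores two points $m$ and $c$. With $s=s_R$, put

$$A_R(z)=B_m(c)+\frac s2(z-c),\qquad c^+=z-\frac2s\big(B_m(z)-B_m(c)\big).\tag{8}$$

A refresh at $z$ replaces $(m,c)$ by the points $(m^+,c^+)$ of (6) and (8).

**The clocks.** Time starts at $t=1$. The clock of model $i\in\{p,q,R\}$ *ticks* at the times $(1+1/s_i)^j$, $j=0,1,2,\dots$. At every time $t$, the current point $z(t)$ solves the model version of (4). At each of its ticks after $t=1$, a model is refreshed at the time average of its argument since its previous tick.

> **Algorithm 1**
>
> **Input:** $(x^0,y^0)$ and an integer $K\ge1$.
>
> 1. Set $z^0=(\sqrt{\mu_x}\,x^0,\sqrt{\mu_y}\,y^0)$, $t=1$ and $T=(1+1/s_R)^K$.
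> 2. Set both stored points of the models of $p$, $q$, $R$ to $z^0_x$, $z^0_y$, $z^0$, respectively.
> 3. **While** $t<T$:
>    - Let $t'$ be the first time after $t$ at which some clock ticks.
>    - On $[t,t')$, let $z(\cdot)=(x(\cdot),y(\cdot))$ be constant and equal to the solution of
>    $$z+\big(A_p(x),A_q(y)\big)+A_R(z)=0.\tag{9}$$
>    - Refresh every model whose clock ticks at $t'$, at the mean of its argument ($x(\cdot)$, $y(\cdot)$ or $z(\cdot)$) since its previous tick.
>    - Set $t=t'$.
>
> **Output:** $(x^K,y^K)=(c_x/\sqrt{\mu_x},\ c_y/\sqrt{\mu_y})$.

Equation (9) is linear and diagonal. Solving it amounts to dividing known vectors by $1+s_p+s_R/2$ and $1+s_q+s_R/2$. The means are finite weighted sums. Gradients are evaluated only when a model is initialized or refreshed.

### 3.2 Convergence of Algorithm 1

Let $r>0$ satisfy $\|x^0-x^*\|^2+\|y^0-y^*\|^2\le r^2$, and put

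$$C=\frac{4(L_p+L_q+L_R)\,r^2}{\mu}.$$

**Theorem 1.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*

$$\|x^K-x^*\|^2+\|y^K-y^*\|^2\le C\Big(1+\frac1{8\kappa_R}\Big)^{-K}.$$

The proof is in Appendix A.1.

**Overall complexity.** Counting the ticks of each clock gives the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\varepsilon>0$, and put $\Lambda=\max\{1,\log(C/\varepsilon)\}$. With $K=\lceil(8\kappa_R+1)\Lambda\rceil$, Algorithm 1 returns an $\varepsilon$-accurate solution of (1) after at most*

$$4\sqrt{\frac{L_p}{\mu_x}}\,\Lambda\ \text{ calls of }\nabla p,\qquad 4\sqrt{\frac{L_q}{\mu_y}}\,\Lambda\ \text{ calls of }\nabla q,\qquad \frac{21L_R}{\sqrt{\mu_x\mu_y}}\,\Lambda\ \text{ calls of }\nabla R.$$

*In particular, it attains (2) and (3) simultaneously.*

The proof is in Appendix A.2.

## 4 Discussion and Related Work

### 4.1 Relation to the Source Paper

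The source paper states (2) and (3) for its own outer method with FOAM as the inner solver. We prove these bounds for a different algorithm, and do not claim (3) for that particular combination.

One reason for changing the algorithm is a gap in the original count. Let $\sigma=\max\{\sqrt{\kappa_p},\sqrt{\kappa_q}\}$. Up to constants and logarithms, Theorems 1 and 2 of Anonymous (n.d.) give $\sigma$ outer steps. Each step costs $\sqrt{(1+L_R\eta_x)(1+L_R\eta_y)}$ calls of $\nabla R$, where $\mu_x\eta_x=\mu_y\eta_y=1/(3\sigma)$. The product has order

$$\sqrt{(\sigma+L_R/\mu_x)(\sigma+L_R/\mu_y)}.$$

Appendix A.3 of that paper bounds this by $\mathcal O(\sigma+\kappa_R)$, which omits the cross term $\sqrt{\sigma L_R/\mu}$. For $\mu_x=L_R=1$, $\mu_y=L_q=n^{-2}$ and $L_p=n^2$, the product has order $n^{3/2}$, whereas $\sigma+\kappa_R=2n$. Theorem 2 shows that the announced complexity is nevertheless attainable.

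The convergence theorem for the outer method of the source paper is unaffected. Appendix B gives a short proof of it as well.

### 4.2 Other Work and Origin of the Ideas

The closest result is Theorem 2.2 of Podlipnova et al. (2026). It is finer than ours in two respects: it distinguishes the three block smoothness constants of the coupling, and its logarithm contains no condition numbers when accuracy is measured in the scaled norm. They also prove matching lower bounds, extending those of Nesterov (2018) and Zhang et al. (2019).

The bounds of Jin et al. (2022) and Kovalev & Borodich (2024) contain $L_R/\mu$ in place of $\kappa_R$ under our assumptions; see Podlipnova et al. (2026, Section 1.2). They therefore do not imply (3) for unbalanced $\mu_x$ and $\mu_y$. For $p=q=0$, Zhang & Xu (2026) attain the rate $\kappa_R$ in a single loop, with a different and longer Lyapunov analysis.

Our building blocks come from earlier work.

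- Rule (5) and Lemma 1 are Nesterov's acceleration in the form of Auslender & Teboulle (2006). Freezing a gradient, adding a proximal term and returning an average is the sliding technique of Lan (2016) and Lan & Ouyang (2021).
- The function $\Delta$ in Lemma 2 is a value of the partial convex conjugate of $S$, the device behind FOAM. Podlipnova et al. (2026, Section 3.2) combine such a potential with gradient extrapolation in $x$ and momentum in $y$. Formula (6) is a constant-parameter version of that mechanism. Kovalev & Borodich (2024) describe acceleration through rescaled functions, as in our proof of (7).
- The update of $c$ in (8) is the forward-backward-forward correction of Tseng (2000).
- Keeping one surrogate per term and solving the summed model is the principle of MISO (Mairal, 2015) and Finito (Defazio et al., 2014). For saddle-point problems, Nguyen et al. (2026) refresh stored gradients at random with different frequencies.

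What we have not seen elsewhere is the use of independent geometric clocks, joined by the single inequality (10) below, in place of nested solvers.

## References

Anonymous. Near-optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. Manuscript under double-blind review, n.d.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, and A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.

A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014.

Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

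D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159:201–235, 2016.

G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2):829–855, 2015.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

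I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the saddle point problems. arXiv:1912.07481, 2019.

M. Zhang and Z. Xu. Near-optimal single-loop predictor–corrector extragradient method for strongly convex–strongly concave minimax optimization. arXiv:2609.20327, 2026.

## A Proofs

### A.1 Proof of Theorem 1

**Centering.** For the analysis, we may assume that $z^*=0$ and that $f$, $g$ and $S$ vanish at the origin together with their gradients.

To see this, move the origin to $z^*$ and subtract from each function its tangent affine function there. The terms $z$, $A_p$, $A_q$, $A_R$ of (9) then decrease by $z^*$, $\nabla f(z_x^*)$, $\nabla g(z_y^*)$, $B(z^*)$, respectively. These changes cancel by (4). The refresh rules involve only affine combinations of points and a difference of two values of $B_m$. Hence the whole run is merely translated. Convexity, concavity, smoothness and (7) are preserved.

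We now assign to each model an *energy* $E\ge0$, depending on its stored points. We show that the energy $E^+$ after a refresh at any point $\xi$ satisfies

$$(s+1)E^+-sE\ \le\ \langle A(\xi),\xi\rangle+\tfrac12\|\xi\|^2,\tag{10}$$

where $s$ is the parameter of the model and $A$ is the model before the refresh.

**Lemma 1.** *The model of $p$ satisfies (10) with $E=f(u)+\frac12\|a\|^2\ge0$. The same holds for the model of $q$, with $g$ in place of $f$.*

*Proof.* Centering and convexity give $f\ge0$. Let $\ell\le f$ be the tangent affine function of $f$ at $v=\frac{su+a}{s+1}$. Then

$$(s+1)\ell(u^+)=s\ell(u)+\ell(0)+\langle\nabla f(v),x\rangle\le sf(u)+\langle\nabla f(v),x\rangle.$$

By smoothness, $f(u^+)\le\ell(u^+)+\frac{\kappa_p}2\|u^+-v\|^2$. Since $u^+-v=\frac{x-a}{s+1}$, we get

$$(s+1)f(u^+)-sf(u)\le\langle\nabla f(v),x\rangle+\frac{\kappa_p}{2(s+1)}\|x-a\|^2.\tag{11}$$

The last coefficient is at most $s/2$ because $\kappa_p=s^2$. Adding the identity

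$$\frac{s+1}2\|x\|^2-\frac s2\|a\|^2=s\langle x-a,x\rangle+\frac12\|x\|^2-\frac s2\|x-a\|^2$$

gives (10). The proof for $q$ is identical. ∎

**Lemma 2.** *The function $\Delta(z)=\langle\nabla_xS(z),x\rangle-S(z)$ is nonnegative, and in the notation of (6),*

$$w\Delta(m^+)-(w-1)\Delta(m)\le\langle B_m(z),z\rangle.$$

*Proof.* For any $z=(x,y)$ and $z'=(x',y')$, convexity in $x$ and concavity in $y$ give

$$S(z')+\langle\nabla_xS(z'),x-x'\rangle\le S(x,y')\le S(z)+\langle\nabla_yS(z),y'-y\rangle.$$

The inequality between the outer terms rearranges to

$$\Delta(z)-\Delta(z')\le\langle\nabla_xS(z)-\nabla_xS(z'),x\rangle-\langle\nabla_yS(z),y-y'\rangle.\tag{12}$$

Taking $z=0$ shows that $\Delta\ge0$. Next, add (12) for the pair $(m^+,0)$ to $w-1$ times (12) for the pair $(m^+,m)$:

$$\begin{aligned}w\Delta(m^+)-(w-1)\Delta(m)\le{}&\langle w\nabla_xS(m^+)-(w-1)\nabla_xS(m),\ m_x^+\rangle\\&-\langle\nabla_yS(m^+),\ wm_y^+-(w-1)m_y\rangle.\end{aligned}$$

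By (6), $m_x^+=x$ and $wm_y^+-(w-1)m_y=y$. The right-hand side is therefore $\langle B_m(z),z\rangle$. ∎

**Lemma 3.** *The model of $R$ satisfies (10) with $E=\frac{w-1}{s}\Delta(m)+\frac14\|c\|^2\ge0$.*

*Proof.* By (8), $A_R(z)=B_m(z)+\frac s2(c^+-c)$. Hence

$$\langle A_R(z),z\rangle=\langle B_m(z),z\rangle+\frac s4\big(\|c^+\|^2-\|c\|^2\big)+\frac s4\big(\|z-c\|^2-\|z-c^+\|^2\big).$$

By (7), (8) and $s=8\kappa_R$, we have $\|z-c^+\|\le\frac12\|z-c\|$. The last term is thus at least $\frac{3s}4\|z-c^+\|^2\ge\frac12\|z-c^+\|^2$. Using Lemma 2 and $\frac12\|z-c^+\|^2+\frac12\|z\|^2\ge\frac14\|c^+\|^2$, we obtain

$$\langle A_R(z),z\rangle+\frac12\|z\|^2\ge w\Delta(m^+)+\frac{s+1}4\|c^+\|^2-sE.$$

Since $w-1\le s$, we have $w\ge(s+1)\frac{w-1}s$. As $\Delta\ge0$, this gives (10). ∎

**Proof of Theorem 1.** For $i\in\{p,q,R\}$, let $\varphi_i(t)$ be the right-hand side of (10) for model $i$ as it stands at time $t$, evaluated at $x(t)$, $y(t)$ or $z(t)$, respectively. The inner product of (9) with $z(t)$ is exactly

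$$\varphi_p(t)+\varphi_q(t)+\varphi_R(t)=0.\tag{13}$$

Fix a model $i$. Write $s=s_i$ and $t_j=(1+1/s)^j$, and let $E_i^j$ be its energy after $j$ refreshes. On $[t_j,t_{j+1})$ the model does not change, and the right-hand side of (10) is a convex quadratic in $\xi$. For $t_j<\tau\le\min\{t_{j+1},T\}$, Jensen's inequality and (10) give

$$\int_{t_j}^{\tau}\varphi_i(t)\,dt\ \ge\ (\tau-t_j)\big((s+1)E^+-sE_i^j\big).$$

Here $E^+\ge0$ is the energy that a refresh at the mean over $[t_j,\tau)$ would produce. Since $t_{j+1}-t_j=t_j/s$, this lower bound

- equals $t_{j+1}E_i^{j+1}-t_jE_i^j$ if $\tau=t_{j+1}$;
- is at least $-t_jE_i^j$ for every such $\tau$.

Sum over the periods of the clock up to time $T$. For $p$ and $q$, use the second estimate on the last period, which may be incomplete. For $R$, the time $T=t_K$ is a tick. The sums telescope to

$$\int_1^T\varphi_p\,dt\ge-E_p^0,\qquad \int_1^T\varphi_q\,dt\ge-E_q^0,\qquad \int_1^T\varphi_R\,dt\ge TE_R^K-E_R^0.$$

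By (13), the three integrals add up to zero. The final point $c$ therefore satisfies

$$\frac T4\|c\|^2\le TE_R^K\le E_p^0+E_q^0+E_R^0.\tag{14}$$

It remains to return to the original variables. Smoothness gives $E_p^0\le\frac{\kappa_p+1}2\|z^0_x\|^2\le L_pr^2$, and likewise $E_q^0\le L_qr^2$. By (12) for the pair $(z^0,0)$,

$$E_R^0\le\Delta(z^0)+\|z^0\|^2\le\langle B(z^0)+z^0,z^0\rangle\le L_Rr^2.$$

For the last step, undo the centering and scaling. The inner product becomes the pairing of $(x^0-x^*,y^0-y^*)$ with the increment of the $L_R$-Lipschitz map $(\nabla_xR,-\nabla_yR)$ from $(x^*,y^*)$ to $(x^0,y^0)$.

Finally, $\|c\|^2=\mu_x\|x^K-x^*\|^2+\mu_y\|y^K-y^*\|^2$. Thus (14) gives $\|x^K-x^*\|^2+\|y^K-y^*\|^2\le C/T$. ∎

### A.2 Proof of Theorem 2

We use $\frac1{s+1}\le\log(1+\frac1s)\le\frac1s$. The choice of $K$ gives $\log T\ge\Lambda$, so the output is $\varepsilon$-accurate by Theorem 1. Also, $K\le10\kappa_R\Lambda$ and $\log T\le K/s_R\le\frac54\Lambda$.

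The model of $p$ costs one gradient initially and one per refresh. The number of calls of $\nabla p$ is therefore at most

$$1+(s_p+1)\log T\le1+\tfrac52s_p\Lambda\le4\sqrt{\kappa_p}\,\Lambda.$$

The count for $q$ is the same, with $\kappa_q$.

The model of $R$ costs one gradient initially, since $B_{z^0}(z^0)=B(z^0)$. Each refresh costs two more. The first is $\nabla S(m^+)$, which gives $B_m(z)$ and is kept for the next period. The second gives $B_{m^+}(c^+)$. The total is $2K+1\le21\kappa_R\Lambda$. ∎

## B The Outer Method of the Source Paper

This appendix is not used above. It derives Theorem 1 of the source paper from (11) and (12).

Keep the scaled and centered variables. Put $h(z)=f(x)+g(y)$, $\alpha=1/\max\{\sqrt{\kappa_p},\sqrt{\kappa_q}\}$ and $\eta=\alpha/3$. With the tuning of the source paper, one outer step maps $(z,u)$ to $(z^+,u^+)$ by

$$v=\alpha z+(1-\alpha)u,\qquad z^+=z-\eta\big(\nabla h(v)+\hat z+B(\hat z)\big),\qquad u^+=\alpha\hat z+(1-\alpha)u.$$

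Its stopping criterion for the inner solution $\hat z$ becomes $\|\hat z-z^+\|^2\le\frac16\|\hat z-z\|^2$.

**Proposition 1.** *The potential $\Psi=\frac1\eta\|z\|^2+\frac2\alpha h(u)$ satisfies $\Psi^+\le e^{-\alpha/3}\Psi$. Consequently, $\frac1\eta\|z^K\|^2\le\varepsilon$ for every $K\ge\frac3\alpha\log(\Psi^0/\varepsilon)$.*

*Proof.* The derivation of (11) is valid for every $s\ge0$. Apply it to the $\alpha^{-2}$-smooth function $h$ with $s+1=1/\alpha$:

$$\frac2\alpha h(u^+)\le\frac2\alpha h(u)-2h(u)+2\langle\nabla h(v),\hat z\rangle+\frac1{3\eta}\|\hat z-z\|^2.$$

By (12), $\langle B(\hat z),\hat z\rangle\ge\Delta(\hat z)\ge0$. Together with the stopping criterion, this gives

$$2\langle\nabla h(v),\hat z\rangle+2\|\hat z\|^2\le\frac2\eta\langle z-z^+,\hat z\rangle\le\frac1\eta\Big(\|z\|^2-\|z^+\|^2-\frac56\|\hat z-z\|^2\Big).$$

Add the two inequalities and apply the Cauchy–Schwarz inequality:

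$$\Psi-\Psi^+\ge2h(u)+\frac{\|\hat z-z\|^2}{2\eta}+2\|\hat z\|^2\ge2h(u)+\frac{2\|z\|^2}{1+4\eta}\ge\frac{2\eta}{1+4\eta}\Psi.$$

Hence $\Psi^+\le\frac{1+2\eta}{1+4\eta}\Psi$. By convexity of $1/t$ and $\eta\le\frac13$,

$$\log\frac{1+4\eta}{1+2\eta}=\int_{1+2\eta}^{1+4\eta}\frac{dt}t\ge\frac{2\eta}{1+3\eta}\ge\eta=\frac\alpha3.\qquad∎$$
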